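# Dirichlet Posterior Averaging Is Competitively Optimal for Black-Box Optimization with Finitely Supported Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-driven Bayesian nonparametric approach (DaBNO) minimizes a simulated cost averaged over a Dirichlet posterior. We compare its worst-case regret with the minimax regret of each individual problem, at every sample size $s$. We assume that the input takes $k$ values, that one run uses $T$ independent inputs, and that the objective is minimized exactly. No convexity or differentiability is needed. For fixed $k$, DaBNO with the Jeffreys prior is within a factor $O(T^{k-1})$ of minimax on all problems at once. No problem-independent objective that is deterministic, monotone and translation equivariant improves this order. That class contains distributionally robust objectives and posterior value-at-risk. Every plug-in objective has an infinite factor once $T\ge2$. For $T=1$, the optimal factor in the class is of order $\sqrt{k\ell}+k\ell/s$, where $\ell=\log(2\min\{k,s\})$. DaBNO attains it with a uniform base measure and concentration $\min\{s,\sqrt{k\ell}\}$.

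## 1. Introduction

Consider the problem
$$
\min_{x\in\mathcal X}\ f(x,P^c),\qquad f(x,P)=\mathbb E_{u_1,\dots,u_T\sim P}\,[h(x,u_1,\dots,u_T)]. \tag{1}
$$
The black box $h$ returns the cost of decision $x$ on a run with $T$ independent inputs. The input distribution $P^c$ is known only through $s$ independent observations.

*Example 1 (Scenario-based design).* A solver evaluates a design under one of $k$ operating conditions whose frequencies are unknown. Here $T=1$, and $f$ is linear in $P$.

*Example 2 (Inventory simulation).* An ordering policy is simulated for $T$ periods with bounded integer demands. Stock carries over between periods, so $f$ is generally nonlinear in $P$.

### 1.1. Motivation

Wang, Zhang, Ng and Wang (2020) proposed DaBNO, which replaces $f(x,P^c)$ by its average under a Dirichlet process posterior. For $T=1$ they proved consistency and asymptotic normality. Their limits coincide with those of the sample average approximation (SAA), so these results do not separate the two methods. Their experiments, which include runs of 1000 periods, favor DaBNO when data are scarce.

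This leaves two questions. Does posterior averaging have a finite-sample guarantee that a fitted input distribution cannot have? Could a robust or risk-averse objective have a better one?

An objective for black-box optimization is specified without knowledge of $h$. We therefore compare it with a statistician who knows $h$ completely and uses the minimax rule for that particular $h$. The *competitive ratio* is the largest factor lost in this comparison over all $h$.

### 1.2. Literature Review

Wu, Zhu and Zhou (2018) give the asymptotics of parametric Bayesian objectives. For Dirichlet process objectives, Bariletto and Ho (2024) derive finite-sample bounds from uniform convergence, and Ye (2026) obtains minimax rates in policy learning. Lam (2021) shows that, for smooth problems in the large-sample limit, robust and Bayesian modifications cannot improve on SAA in second-order stochastic dominance. Van Parys, Mohajerin Esfahani and Kuhn (2021) prove that a form of distributionally robust optimization (DRO) is optimal for a different criterion, the exponential rate of out-of-sample disappointment.

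Minimax regret has also been analyzed for particular structures. Besbes and Mouchtaki (2023) treat the newsvendor. Yang and Yuan (2026) relate the local minimax risk of linear stochastic optimization to Jensen gaps and identify limits of SAA. The link between regret and Jensen gaps appears earlier in Abernethy et al. (2009).

The closest line of work is U-calibration, in which one online forecaster must serve all proper losses (Kleinberg et al. 2023, Luo et al. 2024, Frongillo et al. 2026). Dewasurendra (2026) uses Dirichlet sampling for this purpose. The preprint arXiv:2612.25866 uses Laplace smoothing to obtain near-optimal regret for each proper loss, within a logarithm of the horizon in the binary case. The idea of a loss-by-loss benchmark is therefore not new. That literature concerns cumulative regret against an adversary, with costs linear in the distribution. We study independent data, allow nonlinear costs, and obtain matching bounds at every sample size.

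### 1.3. Our Contributions

All results concern $k$-valued inputs and the class of objectives in Definition 1.

1. For fixed $k$, the best competitive ratio is of order $T^{k-1}$, uniformly in $s$, and DaBNO with the Jeffreys prior attains it (Theorem 1).

2. A point estimate of the input distribution is not enough. For $T\ge2$, every plug-in objective has an infinite ratio, including the one that plugs in the posterior mean. SAA has an infinite ratio already for $T=1$ (Proposition 1).

3. For $T=1$ we determine the best ratio jointly in $k$ and $s$, up to absolute constants, and find a concentration parameter that attains it (Theorem 2).

Section 2 defines the objectives and the benchmark. Sections 3 and 4 state the two theorems, and Section 5 concludes. The proofs follow the references.

## 2. Data-driven objective functions and their competitive ratios

### 2.1. The DaBNO objective and its competitors

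Fix integers $k\ge2$, $T\ge1$ and $s\ge1$. Let $\mathcal P$ be the simplex of distributions on $\Omega=\{1,\dots,k\}$, and let $P^0$ be the uniform distribution.

**Assumption 1.** The set $\mathcal X$ is a compact metric space, and $h:\mathcal X\times\Omega^T\to\mathbb R$ is continuous in $x$.

A *problem* is any such pair $(\mathcal X,h)$. Each $f(x,\cdot)$ lies in the space $V_T$ of polynomial functions of degree at most $T$ on $\mathcal P$. By homogenization, every element of $V_T$ arises from some cost.

Let $D\in\Omega^s$ be the data and $N$ its vector of counts. Under the prior $DP(\alpha,P^0)$ of Ferguson (1973), the posterior $\pi_D$ is Dirichlet with parameters $N_u+\alpha/k$. The rule $\mathrm{DaBNO}_\alpha$ minimizes
$$
g(x)=\int f(x,P)\,\pi_D(dP).
$$

**Definition 1.** A *formulation* is a family of maps $\rho_D:V_T\to\mathbb R$, $D\in\Omega^s$, not depending on the problem, such that

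- $\rho_D(q)\le\rho_D(q')$ whenever $q\le q'$ on $\mathcal P$;
- $\rho_D(q+c)=\rho_D(q)+c$ for every constant $c$.

Its decision $\hat x(D)$ minimizes $\rho_D(f(x,\cdot))$. It is a *plug-in* formulation if $\rho_D(q)=q(\hat P_D)$ for some estimator $\hat P_D\in\mathcal P$.

The definition covers SAA, parametric fitting, bootstrap and posterior averages, and posterior value-at-risk and conditional value-at-risk. It also covers DRO over any nonempty ambiguity set built from the data. It excludes randomized objectives and objectives tuned using $h$. Our results hold however ties are broken.

### 2.2. The competitive ratio

The regret of a decision and the minimax regret of a problem are
$$
L(x,P)=f(x,P)-\min_{x'}f(x',P),\qquad r_s(h)=\inf_{\tilde x}\ \sup_{P\in\mathcal P}\mathbb E_P L(\tilde x(D),P).
$$
The infimum is over all randomized rules, which may depend on $h$ in any way. The competitive ratio $\mathrm{CR}(\rho)$ is the least $K\in[1,\infty]$ such that
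$$
\sup_{P\in\mathcal P}\mathbb E_PL(\hat x(D),P)\le K\,r_s(h)\quad\text{for every problem.} \tag{2}
$$

**Proposition 1.** *The competitive ratio is infinite in each of the following cases.*

*(i) $T\ge2$ and $\rho$ is a plug-in formulation.*

*(ii) $T\ge1$ and $\rho_D(q)=q(\delta_1)$ for $D=(1,\dots,1)$. This includes SAA, the bootstrap, and DRO confined to the observed support.*

The next lemma reduces lower bounds for all formulations to lower bounds for averages.

**Lemma 1.** *Suppose $\mathrm{CR}(\rho)=K<\infty$. There are probability measures $\Pi_D$ on $\mathcal P$ such that, for every problem, some minimizers $\hat x(D)$ of $\int f(x,P)\,\Pi_D(dP)$ satisfy the inequality in (2).*

## 3. Optimality of DaBNO in the run length

**Theorem 1.** *For each $k\ge2$ there are constants $c_k,C_k>0$ such that the following hold for all $T\ge1$ and $s\ge1$.*

*(i) (Guarantee) $\mathrm{CR}(\mathrm{DaBNO}_{k/2})\le C_kT^{k-1}$.*

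*(ii) (Optimality) Every formulation satisfies $\mathrm{CR}(\rho)\ge c_kT^{k-1}$.*

The choice $\alpha=k/2$ is the Jeffreys prior. The bound in (i) does not involve $s$. Hence DaBNO attains the minimax rate in $s$ of every problem, whatever that rate is. Multiple optima, boundary optima and singular Hessians are all allowed.

The proof of (i) uses the fact that two regret functions differ by a polynomial. Bayes optimality bounds this polynomial on average, and a weighted Nikolskii inequality turns the average bound into a pointwise one. The proof of (ii) hides a narrow cost peak at one of about $T^{k-1}$ locations and shows that no formulation can guard against all of them.

**Remark 1.** Suppose the inputs are continuous, but $h$ depends on each input only through a partition into $k$ cells of equal base measure. The cell probabilities then have the Dirichlet posterior above. The minimax regret equals that of the $k$-valued problem, because positions within cells can be generated artificially. Thus the upper bounds in Theorems 1 and 2 also hold for the Dirichlet process on the original space.

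## 4. The optimal concentration parameter for a single input

We now take $T=1$, the case analyzed by Wang et al. (2020), and track the dependence on $k$.

**Theorem 2.** *Let $T=1$ and $\ell=\log(2\min\{k,s\})$. There are absolute constants $c,C>0$ such that the following hold for all $k\ge2$ and $s\ge1$.*

*(i) (Ratio of DaBNO) For $1\le\alpha\le s$,*
$$
c\Big(\alpha+\frac{k\ell}{\alpha}\Big)\le \mathrm{CR}(\mathrm{DaBNO}_\alpha)\le C\Big(\alpha+\frac{k\ell}{\alpha}\Big).
$$

*(ii) (Optimality) Every formulation satisfies $\mathrm{CR}(\rho)\ge c\big(\sqrt{k\ell}+k\ell/s\big)$.*

*Consequently, DaBNO with $\alpha=\min\{s,\sqrt{k\ell}\}$ is optimal among formulations up to an absolute constant.*

The term $\alpha$ is the cost of giving weight to inputs that never occur. The term $k\ell/\alpha$ is the cost of giving too little weight to inputs that do occur but were not observed.

The upper bound has two steps. We first show that $r_s(h)$ dominates a family of Jensen gaps of the optimal value, with constants free of $k$. We then bound the regret of DaBNO by such a gap, by extrapolating the data slightly away from the truth. The prior mass keeps the extrapolated counts of rare inputs nonnegative.

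**Remark 2.** Under this criterion, the common default $\alpha=1$ has ratio of order $k\ell$. For $s\ge\sqrt{k\ell}$, this is the square of the optimal order. Part (ii) also shows that no guarantee of the form (2) can hold uniformly in the size of the support.

## 5. Conclusion

For finitely supported inputs, one Bayesian objective attains the minimax rate of every black-box problem. Its competitive ratio has the best possible order in $T$ for fixed $k$. With a different concentration parameter, it has the best possible order in $(k,s)$ for $T=1$. No plug-in objective has a finite ratio when a run uses two or more inputs.

These are worst-case statements about the objective, and they do not address the simulation budget needed to minimize it. We have not determined the joint dependence on $k$ and $T$.

---

# Proofs of Statements

## EC.1. Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** Each $\rho_D$ is 1-Lipschitz in the supremum norm. By Rademacher's theorem, the finitely many maps $\rho_D$ are all differentiable at some $q_0\in V_T$. Each derivative has norm one and maps the constant 1 to 1. By the Hahn–Banach and Riesz theorems, it is integration against a probability measure $\Pi_D$.

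Apply (2) to the problem with costs $q_0+\varepsilon f(x,\cdot)$. Its regrets are $\varepsilon$ times those of $f$, so its decisions satisfy (2) for $f$. Its objective is
$$
\rho_D(q_0)+\varepsilon\int f(x,P)\,\Pi_D(dP)+o(\varepsilon),
$$
uniformly in $x$. Let $\varepsilon\downarrow0$ along a sequence on which the decisions converge for every $D$. The limits are the required minimizers. ∎

We will use one consequence of (2) repeatedly. Suppose $f\ge0$ and some rule has expected cost at most $\bar r$ under every $P$. Then $r_s(h)\le\bar r$ and $\min_xf(x,P)\le\bar r$, so
$$
\mathbb E_Pf(\hat x(D),P)\le(K+1)\bar r\quad\text{for all }P. \tag{3}
$$

**Proof of Proposition 1.** Include a safe decision of constant cost $\eta>0$, so that $\bar r=\eta$.

For (i), add decisions $x\in[0,1]$ with costs $(P_1-x)^2$. The plug-in rule chooses $x=\hat P_{D,1}$. Its worst-case mean squared error is positive and does not depend on $\eta$.

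For (ii), add one decision with cost $P_2$. It is chosen when $D=(1,\dots,1)$, so the expected cost under $P=(\delta_1+\delta_2)/2$ is at least $2^{-s-1}$.

In both cases, (3) fails for any finite $K$ as $\eta\downarrow0$. ∎

## EC.2. Proof of the guarantee in Theorem 1

In this section and the next, $d=k-1$, and constants depend only on $k$.

### Preliminaries

Let $\pi$ be the Jeffreys prior. It is the law of $(\omega_u^2)_u$ for $\omega$ uniform on the sphere $S^d$. Put $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$, and let $B(P,t)$ be the ball of radius $t$ in this metric. Then $\pi(B(P,t))\le Ct^d$, and hence $\int e^{-csH(P,Q)^2}\pi(dQ)\le Cs^{-d/2}$.

Write $p_P(N)$ for the multinomial probability, $\bar N=N/s$, and $\hat p(N)=p_{\bar N}(N)$. We have $p_P(N)=\hat p(N)e^{-s\,\mathrm{KL}(\bar N\|P)}$ and $H^2\le \mathrm{KL}\le\chi^2$. Therefore
$$
p_P(N)\le\hat p(N)e^{-sH(\bar N,P)^2},\qquad p_P(N)\ge\hat p(N)e^{-(1+\sqrt A)^2sH(\bar N,P)^2}\ \text{ if }\bar N\le AP. \tag{4}
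$$
Chernoff's bound in each coordinate gives
$$
\mathbb P_P\{H(\bar N,P)\ge t\}\le2ke^{-st^2/k}. \tag{5}
$$

We need three classical polynomial inequalities. The polynomials of degree at most $n$ on $S^d$ form a rotation-invariant space. Its reproducing kernel is therefore constant on the diagonal and equal to its dimension. This gives $\|F\|_\infty^2\le C(n+1)^d\|F\|_\infty\|F\|_1$. Hence, for polynomials of degree at most $n$ on $\mathcal P$ and on $\mathbb R^d$ respectively,
$$
\sup_{\mathcal P}|F|\le C(n+1)^d\!\int|F|\,d\pi,\qquad |F(0)|\le C(n+1)^d\!\int_{|v|\le1}|F(v)|\,dv. \tag{6}
$$
For the second inequality, lift $(1-|v|^2)F(v)$ to the sphere.

The third inequality states that, for $q\in V_T$ and $\Delta>0$,
$$
|q(P)|\le\big(C+CH(P,Q)/\Delta\big)^{2T}\sup_{B(Q,\Delta/2)}|q|. \tag{7}
$$
To prove it, write $q$ as a form of degree $2T$ in $\sqrt P$ and restrict it to the chord $\sqrt Q+t(\sqrt P-\sqrt Q)$. For $0\le t\le\min\{1,\Delta/(4H(P,Q))\}$, it is bounded by the supremum in (7). Chebyshev's growth inequality then bounds it at $t=1$.

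We use the following chart near any point of $\mathcal P$. Drop a largest coordinate, say the $k$th, and write $P_u=\omega_u^2$ for $u<k$ and $P_k=1-|\omega|^2$, with $\omega\in\mathbb R^d$. On a ball of small constant radius, this map is $C$-Lipschitz into $(\mathcal P,H)$. It pushes Lebesgue measure forward to at most $C\pi$.

### Step 1: Comparison with a near-minimax rule

Fix $r>r_s(h)$ and a rule with worst-case regret at most $r$. Let $L_N(P)$ be its expected regret given $N$, so that
$$
\sum_Np_P(N)L_N(P)\le r\quad\text{for all }P. \tag{8}
$$
Define $\hat L_N$ in the same way for DaBNO. If $L'$ is the regret function of any randomized decision, then $\hat L_N-L'\in V_T$. Regrets are nonnegative and DaBNO minimizes the posterior regret, so
$$
\int|\hat L_N-L'|\,p_P(N)\,\pi(dP)\le2\int L'\,p_P(N)\,\pi(dP). \tag{9}
$$
Apply (6) to $(\hat L_N-L_N)(P)\,p_P(N)$, use (9), and sum over $N$. This shows that the ratio is at most $1+C(s+T)^d$.

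Put $\Delta=\sqrt{T/s}$. The bound just obtained proves the claim unless $\Delta$ is smaller than a suitable constant, which we now assume. Fix the true distribution $P^c$ and put $\varepsilon=1/(8k)$.

### Step 2: A reference decision

We claim that for every $Q\in\mathcal P$, some randomized decision has regret $L^Q\le e^{CT}r$ on $B(Q,\Delta)$.

Let $Q^-$ be $Q$ conditioned on $\{u:Q_u\ge4\Delta^2\}$. Under $Q^-$, the event $E=\{\chi^2(\bar N\|Q^-)\le2k/s\}$ has probability at least $1/2$. For $N\in E$ and $P\in B(Q,\Delta)$, we have $\bar N\le CP$ and $H(\bar N,P)\le C\Delta$. By (4),
$$
p_P(N)\ge e^{-CT}\hat p(N)\ge e^{-CT}p_{Q^-}(N).
$$
Draw $N$ under $Q^-$ conditionally on $E$ and apply the near-minimax rule. The claim follows from (8).

Now join $P^c$ to $P$ along a great circle by points $Q_0=P^c,\dots,Q_J=P$. We can take consecutive distances at most $\Delta/2$ and $J\le1+4H(P,P^c)/\Delta$. Each $L^{Q_j}-L^{Q_{j+1}}$ lies in $V_T$ and is bounded by $e^{CT}r$ on $B(Q_j,\Delta/2)$. Apply (7) and telescope. With $L^0=L^{P^c}$, we obtain
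$$
L^0(P)\le r\,e^{CT}\big(1+H(P,P^c)/\Delta\big)^{3T}\le r\,e^{C'T+\varepsilon sH(P,P^c)^2}. \tag{10}
$$

### Step 3: Data far from the truth

Let $Q^N=(1-4k\Delta^2)\bar N+4\Delta^2\mathbf 1$ and $B_N=B(Q^N,\Delta)$. Then $B_N\subset B(\bar N,C\Delta)$, and (4) gives $p_Q(N)\ge e^{-CT}\hat p(N)$ for $Q\in B_N$.

For $q\in V_T$, the second inequality in (6), applied in a chart, bounds $|q|$ on $B(Q^N,\Delta/2)$ by $C(T/\Delta)^d\int_{B_N}|q|\,d\pi$. Together with (7), this gives for all $P$
$$
\hat p(N)|q(P)|\le\Delta^{-d}e^{CT+\varepsilon sH(P,\bar N)^2}\int_{B_N}|q(Q)|\,p_Q(N)\,\pi(dQ). \tag{11}
$$

Write $H_N=H(\bar N,P^c)$. By (4) and (10),
$$
\int L^0(Q)\,p_Q(N)\,\pi(dQ)\le r\,\hat p(N)\,s^{-d/2}e^{CT+2\varepsilon sH_N^2}.
$$
Taking $q=\hat L_N-L^0$ in (11) and using (9) yields $\hat L_N(P^c)\le r\,e^{CT+3\varepsilon sH_N^2}$. Since $3\varepsilon<1/k$, (5) gives a constant $R$ such that
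$$
\sum_{N:\,H_N>R\Delta}p_{P^c}(N)\hat L_N(P^c)\le Cr. \tag{12}
$$
Fix this $R$ and let $\mathcal N=\{N:H_N\le R\Delta\}$.

### Step 4: A weighted pointwise bound

We show that for $N\in\mathcal N$ and $q\in V_T$,
$$
p_{P^c}(N)|q(P^c)|\le C(T/\Delta)^d\int|q(P)|\,p_P(N)\,\pi(dP). \tag{13}
$$
Use the chart at $P^c$, with $\omega=\omega^c+\Delta v$ and $|v|\le1$. Let $I=\{u<k:\omega_u^c>2\Delta\}$.

For $u<k$ outside $I$, we have $N_u\le(R+2)^2T$. The corresponding likelihood factors therefore form a polynomial of degree $O(T)$.

The logarithm of the remaining factors is
$$
\Psi(\omega)=\sum_{u\in I}2N_u\log\omega_u+N_k\log(1-|\omega|^2).
$$
Its Hessian is $O(s)$ on the ball, because $N_u/\omega_u^2\le Cs$ for $u\in I$. Its gradient at $\omega^c$ is $O(s\Delta)$. Indeed, for $u\in I$,
$$
\partial_u\Psi(\omega^c)=2s\Big(\frac{\bar N_u-P_u^c}{\omega^c_u}-\omega^c_u\frac{\bar N_k-P^c_k}{P^c_k}\Big),
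$$
and otherwise $\partial_u\Psi(\omega^c)=-2N_k\omega_u^c/P_k^c$.

Hence $\Psi(\omega)-\Psi(\omega^c)\ge A(v):=\langle b,v\rangle-CT|v|^2$ for some $b$ with $|b|\le CT$. For $n=\lceil2CT\rceil$, the polynomial $(1+A/n)^n$ lies between $0$ and $e^A$ on the unit ball and equals 1 at the origin. Multiply it by $q$ and by the polynomial likelihood factors. The product has degree $O(T)$, and the second inequality in (6) gives (13).

### Step 5: Localizing the Bayes risk

Put $U(P)=\sum_{N\in\mathcal N}p_P(N)L_N(P)$. By (8), $U\le r$. Suppose that $H:=H(P,P^c)\ge2R\Delta$, so that $H(P,\bar N)\ge H/2$ for all $N\in\mathcal N$.

The balls $B_N$ with $N\in\mathcal N$ lie in $B(P^c,C\Delta)$. By (8) and (10),
$$
\sum_{N\in\mathcal N}\int_{B_N}(L_N+L^0)(Q)\,p_Q(N)\,\pi(dQ)\le e^{CT}r\Delta^d.
$$
Write $L_N\le L^0+|L_N-L^0|$. Bound the first term by (5) and (10), and the second by (4) and (11). This gives
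$$
U(P)\le re^{CT}\big(e^{-sH^2/(8k)}+e^{-(1-\varepsilon)sH^2/4}\big).
$$
Thus $U(P)\le Cre^{-csH^2}$ outside $B(P^c,R'\Delta)$ for a large constant $R'$. It follows that $\int U\,d\pi\le Cr\Delta^d$.

Finally, (8), (9) and (13) give
$$
\sum_{N\in\mathcal N}p_{P^c}(N)\hat L_N(P^c)\le r+C(T/\Delta)^d\int U\,d\pi\le CT^dr.
$$
Add (12) and let $r\downarrow r_s(h)$. ∎

## EC.3. Proof of optimality in Theorem 1

Let $K=\mathrm{CR}(\rho)<\infty$, and take $\Pi_D$ from Lemma 1. Since $K\ge1$, we may assume that $T$ exceeds any constant depending on $k$. We construct decisions whose costs approximate the reciprocal of the likelihood, and then add a peak to them.

### Step 1: Polynomial building blocks

Put $v=kP-\mathbf 1$. It lies in $\mathcal H=\{v:\sum_uv_u=0\}$ and satisfies $|v|\le k$. Define
$$
z=1-\prod_u(1+v_u),\qquad\Delta=\sqrt{T/s},\qquad\delta=\delta_0\min\{1,\Delta\},
$$
where $\delta_0$ is a small constant. Call $\{|v|\le\delta\}$ the *core*. We have $0\le1-z\le e^{-c|v|^2}$ by Pinsker's inequality, and $z\le C|v|^2$.

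For a large constant $C_1$, let
$$
M=\max\{0,\ s/k-C_1\sqrt{s\log T}\},\qquad\Lambda=s-kM\le kC_1\sqrt{s\log T},
$$
and let $\mathcal Y=\{y\in\mathbb R_+^k:\sum_uy_u=\Lambda\}$. Call $N$ *typical* if $y_N=N-M\mathbf 1$ lies in $\mathcal Y$. Under $P^0$ this has probability at least $1/2$. For typical $N$, the likelihood ratio is
$$
\mathrm{LR}_N(P)=\frac{p_P(N)}{p_{P^0}(N)}=(1-z)^M\prod_u(1+v_u)^{y_{N,u}}.
$$

*The logarithm.* If $s>T^4$, put $\eta_u=v_u$. Otherwise put
$$
\eta_u=\log k-\sum_{1\le j\le C\log T}(1-P_u)^j/j,
$$
with $C$ so large that the truncation error is at most $T^{-5}$ when $P_u\ge1/(2k)$. In both cases $\eta_u\ge\log(1+v_u)$ on $\mathcal P$, and the difference is at most $1/\Lambda$ on the core. Put $\theta=\eta/\delta$. For small $\delta_0$, we have $|\theta-v/\delta|\le1/16$ on the core.

*The factor $(1-z)^{-M}$.* Let $w$ be the Taylor polynomial of $(1-z)^{-M}$ in $z$, of degree $\lfloor T/(4k)\rfloor$. Then $(1-z)^Mw$ is the probability that a negative binomial variable of mean $Mz/(1-z)$ is at most $T/(4k)$. It is at most 1 everywhere. By Markov's inequality, it is at least $1/2$ on the core when $\delta_0$ is small.

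*The exponential.* Let $n=\lceil T^{0.9}\rceil$, $q(t)=1+t+t^2/2$, and $\varphi(t)=q(t/n)^n$. This function is positive and convex, and $|\varphi'|\le\varphi$. Since $\log q(t)=t+O(|t|^3)$ near zero, we have $\varphi(t)\asymp e^t$ for $|t|\le T^{0.6}$.

*The peaks.* Let $R_0\ge2k$ be a constant fixed in Step 2. Put $W=\min\{R_0\Delta,k\}$ and $J=\lfloor T/(8k)\rfloor$, so that $\delta\le W\le C\delta$. Take the product grid of $J$ Chebyshev nodes in each coordinate of $(v_1,\dots,v_d)\in[-W,W]^d$.

Let $b_i$ be the square of the Lagrange polynomial of node $i$, and put $B=1+\sum_ib_i$. Fejér's inequality states that the squared Lagrange polynomials at the Chebyshev nodes of an interval sum to at most 2 on that interval. Hence $B\le1+2^d$ on the cube.

Call the nodes in the core *sites*, and write $P^i$ for the distribution at site $i$. Every ball of radius $\delta/16$ in the core contains at least $c_1J^d$ sites.

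For $y\in\mathcal Y$, define
$$
\psi_y=(1-z)\,w\,\varphi(-\langle y,\eta\rangle),\qquad G_y=(1+|\theta|^2)^4B\,\psi_y .
$$
These polynomials are nonnegative on $\mathcal P$. Their degrees are at most $T/2+O(T^{0.9}\log T)\le T$. On the core, for typical $N$,
$$
\mathrm{LR}_N\,\psi_y\ge c\exp\big(\delta\langle y_N-y,\theta\rangle\big). \tag{14}
$$

### Step 2: A global upper bound

We claim that for typical $N$,
$$
\mathrm{LR}_N\,G_{y_N}\le C\quad\text{on }\mathcal P. \tag{15}
$$

First let $|v|\le R_0\Delta$. If $|v|\le1/2$, then $|\theta|\le C$. Otherwise $\delta\ge c$, and $|\eta_u|$ is at most both $C\log T$ and $C+|\log P_u|$. In either case $(1-z)(1+|\theta|^2)^4B\le C$ and $|\langle y_N,\eta\rangle|\le T^{0.6}$. Since $\eta_u\ge\log(1+v_u)$ and $(1-z)^Mw\le1$, (15) holds in this region.

Now let $|v|>R_0\Delta$. This can occur only if $\Delta<1/2$, and then $M\ge s/(2k)$. Hence
$$
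\mathrm{LR}_N\le e^{-cs|v|^2+\Lambda|v|}\le e^{-c's|v|^2}.
$$
On the ball of radius $\Delta$ we have $\mathrm{LR}_N\ge e^{-CT}$. By the first case, $G_{y_N}\le e^{C_2T}$ there, where $C_2$ is independent of $R_0$ once $T$ is large. With $t=|v|/\Delta$, Chebyshev's growth inequality gives
$$
\mathrm{LR}_N\,G_{y_N}\le\exp\{T(C_2+\log(2t)-c't^2)\}.
$$
Choose $R_0$ so that the right side is at most 1 for $t\ge R_0$. This proves (15).

### Step 3: The problems

Let $\kappa>0$ be a small constant. For each site $i$, define a problem with three families of decisions, listed by their costs.

- *Good decisions:* $2(G_y+|y|^2/s^2)+1$, for $y\in\mathcal Y$.
- *Traps:* $G_y+|y|^2/s^2+\kappa J^d\,\psi_y\,b_i\,\langle\xi,\theta\rangle^2$, for $y\in\mathcal Y$ and unit vectors $\xi\in\mathcal H$ with $|\langle\xi,\theta(P^i)\rangle|\ge1/8$.
- *Outer decisions:* $T^k\big(|P-\bar N|^2/|P^0-\bar N|^2\big)^m$, for atypical $N$, where $m=\lceil k\log T\rceil$.

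All costs are nonnegative and lie in $V_T$, and the decision set is compact.

Consider the rule that takes the good decision $y_N$ for typical $N$, and the outer decision indexed by $N$ otherwise. The first part has expected cost $O(1)$ by (15). The second has expected cost at most 1 when $C_1$ is large, because $\mathbb E_P|P-\bar N|^{2m}\le(Cm/s)^m$ and $|P^0-\bar N|^2\ge C_1^2\log T/s$ for atypical $N$.

Thus (3) applies with $\bar r=O(1)$. Let $\hat x_i(D)$ be the minimizers given by Lemma 1 for problem $i$. Adding (3) at $P^0$ and at $P^i$ gives
$$
\mathbb E_{P^0}\big[f(\hat x_i(D),P^0)+\mathrm{LR}_N(P^i)f(\hat x_i(D),P^i)\big]\le C(K+1). \tag{16}
$$

### Step 4: The formulation makes a costly choice

Fix data $D$ with typical counts. Let $y^*$ minimize the strictly convex function
$$
S(y)=\int G_y\,d\Pi_D+|y|^2/s^2
$$
over $\mathcal Y$. Let $\lambda$ be the minimum of $\int\psi_{y^*}B\langle\xi,\theta\rangle^2d\Pi_D$ over unit vectors $\xi\in\mathcal H$, attained at $\xi^*$. Note that $\lambda\le S(y^*)$. We claim that for a constant $c_0\in(0,1]$,
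$$
S(y)>S(y^*)+c_0\lambda\quad\text{whenever }y\in\mathcal Y,\ |y-y^*|\ge1/\delta. \tag{17}
$$

With $q$ and $q'$ evaluated at $t/n$, we have
$$
\frac{\varphi''(t)}{\varphi(t)}=\frac{n-1}{n}\Big(\frac{q'}{q}\Big)^2+\frac1{nq}.
$$
Consider $t=-\langle y,\eta\rangle$ with $y\in\mathcal Y$. Then $|t|/n\le T^{-0.3}|\theta|$. If $|t|/n\le1/2$, the first term is at least $c$. Otherwise $n\le16|\theta|^3$, and the second term is at least $c(1+|\theta|)^{-5}$. So $\varphi''/\varphi\ge c(1+|\theta|)^{-5}$ at all such $t$.

Let $y=y^*+\xi/\delta\in\mathcal Y$ with $|\xi|=1$. Use Taylor's formula and $|\varphi'|\le\varphi$. They show that $G_y$ exceeds its linearization at $y^*$ by at least
$$
c\,G_{y^*}(1+|\theta|)^{-5}\min\{1,\langle\xi,\theta\rangle^2\}\ \ge\ c_0\,\psi_{y^*}B\langle\xi,\theta\rangle^2 .
$$
Integrate this and use the first-order optimality of $y^*$. We obtain (17) at distance $1/\delta$, with strictness supplied by the term $|y|^2/s^2$. Convexity extends it to larger distances.

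Call a site $i$ *cheap* if $\kappa J^d\int\psi_{y^*}b_i\langle\xi^*,\theta\rangle^2d\Pi_D\le c_0\lambda$. Since $\sum_ib_i\le B$, at most $\kappa J^d/c_0$ sites are not cheap. Set $\kappa=c_0c_1/2$.

Let $\zeta\in\mathcal H$ be the unit vector in the direction of $y_N-y^*$, or any unit vector if this difference is zero. Choose the sign of $\xi^*$ so that $\langle\zeta,\xi^*\rangle\ge0$. The ball with center $\delta(\zeta+\xi^*)/4$ and radius $\delta/16$ contains at least $c_1J^d/2$ cheap sites. Each of them satisfies
$$
\langle\zeta,\theta(P^i)\rangle\ge1/8,\qquad\langle\xi^*,\theta(P^i)\rangle\ge1/8 .
$$

For such a site, the trap $(y^*,\xi^*)$ is available, and its $\Pi_D$-average is at most $S(y^*)+c_0\lambda\le2S(y^*)$. It strictly beats every good decision. By (17), it also strictly beats every trap with $|y-y^*|\ge1/\delta$. Two possibilities remain for $\hat x_i(D)$.

- It is an outer decision. Its cost at $P^0$ is then $T^k$.
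- It is a trap with $|y-y^*|<1/\delta$. Then (14) and $b_i(P^i)=1$ give $\mathrm{LR}_N(P^i)f(\hat x_i(D),P^i)\ge cJ^d$.

So for every typical $D$, the bracket in (16) is at least $cT^d$ for at least $c_1J^d/2$ sites. Summing (16) over the at most $J^d$ sites gives $K+1\ge cT^d$. Since $K\ge1$, the result follows. ∎

## EC.4. Minimax regret controls Jensen gaps

From here on $T=1$, constants are absolute, and $|m|$ is the total mass of a nonnegative vector $m$.

### Convex order

Write $X\preceq Y$ if $\mathbb E\phi(X)\le\mathbb E\phi(Y)$ for all convex $\phi$. We use three standard facts (Shaked and Shanthikumar 2007).

- For vectors with independent coordinates, coordinatewise order implies the same inequality for convex functions of the vector.
- The order is preserved under weak limits of nonnegative variables whose means also converge.
- If the means agree and the mass function of $X$ exceeds that of $Y$ exactly on an interval, then $X\preceq Y$.

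For a probability law $\kappa$ on $[0,\infty)$, let $I(m,\kappa)$ have Laplace transform
$$
\zeta\mapsto\exp\Big(-m\int\frac{1-e^{-\zeta y}}{y}\,\kappa(dy)\Big),
$$
where the integrand is $\zeta$ at $y=0$. Its mean is $m$. We have
$$
\kappa\le_{\rm st}\kappa'\ \Longrightarrow\ I(m,\kappa)\preceq I(m,\kappa'). \tag{18}
$$
For point masses, $I(m,\delta_y)=y\,\mathrm{Poi}(m/y)$, and (18) holds because a Poisson process divided by time is a reverse martingale. The general case follows by coupling quantiles, discretizing, convolving and passing to the limit.

Let $F(m,\tau)$ be a sum of $\mathrm{Poi}(m/\tau)$ independent exponential *atoms* of mean $\tau$. This is the transition law of the branching diffusion of Feller (1951). Its Laplace transform is $\exp(-m\zeta/(1+\tau\zeta))$. Hence, in law,
$$
F(F(m,\tau),\tau')=F(m,\tau+\tau'),\qquad cF(m,\tau)=F(cm,c\tau).
$$
Its law $\kappa$ is gamma with shape 2 and scale $\tau$.

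Call $Y\ge0$ *$\tau$-tame* if $Y\preceq F(\mathbb EY,\tau)$. Nonnegative constants are tame. Tameness is preserved by independent sums and by increasing $\tau$. If $Y$ is $\tau$-tame, then $cY$ is $c\tau$-tame. Poisson variables are 1-tame by Jensen's inequality, and hence so are Bernoulli variables.

### The gap lemma

Fix distributions $Q_1,\dots,Q_n$ on $\Omega$. Put $\gamma(x)=(-f(x,Q_i))_i$ and
$$
\Phi(z)=\max_x\langle\gamma(x),z\rangle,\qquad R_x(z)=\Phi(z)-\langle\gamma(x),z\rangle .
$$
The function $R_x$ is nonnegative, convex and positively homogeneous on $\mathbb R^n$. For nonzero $z\ge0$ it equals $|z|L(x,P_z)$, where $P_z=\sum_iz_iQ_i/|z|$. Say that $x$ is *optimal at $z$* if $R_x(z)=0$. Put $G=s\,r_s(h)$.

**Lemma 2.**

*(a) Let $\tau\ge1$, and let $Y$ have independent $\tau$-tame coordinates with $|\mathbb EY|\le4s$. Then $\mathbb E\Phi(Y)-\Phi(\mathbb EY)\le C\tau G$.*

*(b) If $x$ is optimal at $m\ge0$, then $\sum_im_iR_x(e_i)\le C|m|G$.*

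**Proof.** Let $Z(m,\tau)$ have independent coordinates $F(m_i,\tau)$, and put $\mathcal J(m,\tau)=\mathbb E\Phi(Z(m,\tau))-\Phi(m)$. For a large constant $C_0$, let $M=C_0s$ and $j^*=\sup_{|m|=M}\mathcal J(m,1)/M$.

*Step 1.* We show that
$$
\mathcal J(m,\tau)\le(|m|+M\tau)j^*. \tag{19}
$$
Let $X(m,\tau)$ be the left side minus the right side. By scaling and monotonicity in $\tau$, we have $X\le0$ when $\tau\le|m|/M$. We also have $X\le 0$ when $m=0$.

In the remaining case put $Z'=Z(m,|m|/M)$. The composition rule gives $X(m,\tau)\le\mathbb EX(Z',\tau-|m|/M)$, and $Z'=0$ with probability $e^{-M}$. The supremum of $X^+$ over all $m$ and any bounded range of $\tau$ is finite. It is at most $1-e^{-M}$ times itself, so it is zero. This proves (19).

If $x$ is optimal at $m$, then $\mathcal J(m,\tau)=\mathbb ER_x(Z(m,\tau))$. Take $\tau=|m|$ and keep only the event that there is exactly one atom. This gives
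$$
\sum_im_iR_x(e_i)\le e(1+M)|m|j^*. \tag{20}
$$
Both parts of the lemma therefore follow once we prove $j^*\le4r_s(h)$.

*Step 2.* Let $|m|=M$ and $Z=Z(m,1)$. Put $q=e^{-4}$ and $p=1-q$. Each atom of weight $w$ in coordinate $i$ emits $\mathrm{Poi}(wq/p)$ independent observations from $Q_i$. Given $Z$ and the total count $S$, the observations in random order are independent with law $P_Z$.

Fix $r>r_s(h)$. If $S\ge s$, let $\tilde x$ be the result of applying a rule with worst-case regret at most $r$ to the first $s$ observations. Otherwise let $\tilde x$ be a decision $x$ that is optimal at $m$.

The coordinates of the atoms are independent of their weights and counts. Subadditivity of $R_x$ and (20) therefore give
$$
\mathbb ER_{\tilde x}(Z)\le Mr+e(1+M)j^*\,\mathbb E[|Z|;S<s].
$$
By the Laplace transform, $\mathbb E[|Z|;S<s]\le e^s\,\mathbb E[|Z|e^{-S}]\le Me^{s-cM}$. For large $C_0$ it follows that
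$$
\mathbb ER_{\tilde x}(Z)\le Mr+Mj^*/4. \tag{21}
$$

*Step 3.* Reveal in addition the coordinate and count of every atom that emitted an observation. Let $\bar Z$ be the resulting conditional mean of $Z$.

In coordinate $i$, the numbers of atoms with count $j$ are independent $\mathrm{Poi}(m_ipq^j)$ variables. Such an atom has conditional mean weight $(j+1)p$. Thus the coordinates of $\bar Z$ are independent with laws $I(m_i,\kappa)$, where
$$
\kappa=p^2\delta_0+\sum_{j\ge1}(j+1)p^2q^j\,\delta_{(j+1)p}.
$$
The coordinates of $(m+Z)/2$ have laws $I(m_i,\kappa')$, where $\kappa'[y,\infty)=\frac12(1+2y)e^{-2y}$ for $y>0$. For $j\ge1$,
$$
\kappa[(j+1)p,\infty)=q^j(1+jp)\le(j+1)e^{-4j}\le\kappa'[j+1,\infty).
$$
Hence $\kappa\le_{\rm st}\kappa'$. By (18) and convexity, $\mathbb E\Phi(\bar Z)\le\frac12\Phi(m)+\frac12\mathbb E\Phi(Z)$. Therefore
$$
\mathbb ER_{\tilde x}(Z)\ge\mathbb E\Phi(Z)-\mathbb E\Phi(\bar Z)\ge\mathcal J(m,1)/2 .
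$$
Combining this with (21) and taking the supremum over $m$ gives $j^*/2\le r+j^*/4$. Let $r\downarrow r_s(h)$. ∎

## EC.5. Proof of the upper bound in Theorem 2

Take $Q_u=\delta_u$, and write
$$
\lambda=sP^c,\quad a=\alpha/k,\quad\mu=N+a\mathbf 1,\quad\nu=\lambda+a\mathbf 1,\quad n=\min\{k,s\}.
$$
The DaBNO decision $\hat x$ is optimal at $\mu$, and its regret is $R_{\hat x}(\lambda)/s$. We first bound $\mathbb ER_{\hat x}(\nu)$ and then pass from $\nu$ to $\lambda$.

### Step 1: A crude bound

Let $\omega(y)=\min\{y,\sqrt y\}$. The symmetric two-point variable $y\pm\omega(y)/3$ is 2-tame. For $y\le1$, compare it with $2y\,\mathrm{Bin}(1,\frac12)$. For $y>1$, compare it with $2\,\mathrm{Bin}(\lfloor y\rfloor,\frac12)+y-\lfloor y\rfloor$, which is symmetric about $y$ with mean absolute deviation at least $\sqrt y/3$.

Let $z$ be a positive vector with $|z|\le3s$. Lemma 2(a) in each coordinate and convexity give
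$$
\Phi(z+b)+\Phi(z-b)-2\Phi(z)\le CG\quad\text{whenever }\sum_u|b_u|/\omega(z_u)\le1/3.
$$
For two such vectors $z$ and $z'$, put $\sigma(z,z')=\sum_u|z_u-z_u'|/\omega(\min\{z_u,z_u'\})$. Divide the segment between them into $\lceil3\sigma\rceil$ equal steps and sum the second differences of $R_x$. Since $R_x\ge0$, we get
$$
R_x(z')\le C(1+\sigma(z,z'))^2G\quad\text{if $x$ is optimal at }z. \tag{22}
$$

Suppose $k\le s$, and put $\epsilon_u=|N_u-\lambda_u|/\sqrt{1+\lambda_u}$. The $u$th term of $\sigma(\mu,\nu)$ is at most $\sqrt2\,\epsilon_u(1+\epsilon_u)/\min\{a,1\}$. Also $\mathbb E\epsilon_u^8\le C$ and $a\ge1/k$. Hence (22) gives $\|R_{\hat x}(\nu)\|_2\le Ck^4G$.

Suppose $s<k$. Then $\nu\le(1+s/a)\mu$. Subadditivity and Lemma 2(b) give $R_{\hat x}(\nu)\le C(1+s/a)sG$.

In both cases,
$$
\|R_{\hat x}(\nu)\|_2\le Cn^4(1+1/a)G. \tag{23}
$$

### Step 2: Extrapolation

Let $\Theta=C_1\ell$ with $C_1$ large. Call $u$ *heavy* if $\lambda_u\ge\Theta$. There are at most $n$ heavy inputs. Let $E$ be the event that $N_u\ge\lambda_u/2$ for all of them. Then $\mathbb P(E^c)\le ne^{-\Theta/8}$. By (23) and the Cauchy–Schwarz inequality,
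$$
\mathbb E[R_{\hat x}(\nu);E^c]\le C(1+1/a)G. \tag{24}
$$

Put $t=\min\{1/100,\ a/\Theta\}$ and $W(z)=z+a\mathbf 1+t(z-\lambda)$. Then $W(N)=(1+t)\mu-t\nu$. For any decision $x'$, optimality of $\hat x$ at $\mu$ gives
$$
R_{x'}(W(N))\ge\langle\gamma(\hat x)-\gamma(x'),W(N)\rangle\ge t\big(R_{\hat x}(\nu)-R_{x'}(\nu)\big). \tag{25}
$$

### Step 3: Passing to independent counts

Keep each observation with probability $1/2$, and let $N'$ be the retained counts. Let $N''$ have independent $\mathrm{Poi}(\lambda_u/2)$ coordinates. The law of $N'$ has a bounded density with respect to that of $N''$. Indeed, at a vector of total $j$ this density equals
$$
\frac{\mathbb P\{\mathrm{Poi}(s/2)=s-j\}}{\mathbb P\{\mathrm{Poi}(s)=s\}}\le C.
$$

Let $E'$ be the event that $|N_u'-N_u/2|\le N_u/4$ for all heavy $u$. Given $N\in E$, it has probability at least $1-2ne^{-\Theta/16}\ge1/2$. By symmetry, $\mathbb E[2N'\mid N,E']=N$. On $E\cap E'$, every heavy $N_u'$ is at least $\lambda_u/8$.

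Let $Y$ be $W(2N'')$ conditioned on $N_u''\ge\lambda_u/8$ for all heavy $u$. Its coordinates are independent. Jensen's inequality, the density bound and $R_{x'}\ge0$ give
$$
\mathbb E[R_{x'}(W(N));E]\le2\,\mathbb E[R_{x'}(W(2N'));E\cap E']\le C\,\mathbb ER_{x'}(Y). \tag{26}
$$

### Step 4: The coordinates of $Y$ are 8-tame

If $u$ is not heavy, then $Y_u=2(1+t)N_u''+(a-t\lambda_u)$. The constant is nonnegative, so the claim holds.

For heavy $u$, put $\beta=\lambda_u/2$, which we may assume is at least 100. Let $n_1=\lceil\beta/100\rceil$, and let $V$ be $N_u''-n_1$ under the conditioning. Then $Y_u$ is $2(1+t)V$ plus a nonnegative constant. The conditioning removes probability at most $e^{-\lambda_u/8}$, so $m=\mathbb EV$ lies in $[1,\beta]$.

Let $V'$ be negative binomial with mass proportional to $\Gamma(j+m)2^{-j}/j!$. Its mean is $m$. On the support of $V$, successive quotients of $\mathbb P\{V=j\}/\mathbb P\{V'=j\}$ equal
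$$
\frac{2\beta(j+1)}{(j+1+n_1)(j+m)}.
$$
This expression decreases in $j$ once $(j+1)^2\ge n_1(m-1)$. That holds on the whole support, where $j+1\ge0.24\beta$. The ratio of the mass functions is therefore log-concave, so it exceeds 1 on an interval. Hence $V\preceq V'$.

Now $V'=I(m,\kappa)$ with $\kappa\{j\}=2^{-j}$ for $j\ge1$. The variable $\mathrm{Poi}(F(m,1))$ corresponds to $\kappa'\{j\}=j2^{-j-1}$, which is stochastically larger. By (18),
$$
V'\preceq\mathrm{Poi}(F(m,1))\preceq F(F(m,1),1)=F(m,2).
$$
So $V$ is 2-tame, and $Y_u$ is 8-tame.

### Step 5: The regret at $\nu$

Let $x'$ be optimal at $\nu'=\mathbb EY$. The vector $\nu'$ differs from $\nu$ only in the heavy coordinates, where $0\le\nu'_u-\nu_u\le3\lambda_ue^{-\lambda_u/8}$. For large $C_1$, we thus have $|\nu'|\le3s$ and $\sigma(\nu',\nu)\le1$.

By (22), $R_{x'}(\nu)\le CG$. By Lemma 2(a), $\mathbb ER_{x'}(Y)\le CG$. Combining (24)–(26) gives
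$$
\mathbb ER_{\hat x}(\nu)\le C(1+1/a+1/t)G\le C(1+k\ell/\alpha)G. \tag{27}
$$

### Step 6: The bias of the prior

By the definition of $R_{\hat x}$,
$$
R_{\hat x}(\lambda)=R_{\hat x}(\nu)+\Phi(\lambda)-\Phi(\nu)+\langle\gamma(\hat x),a\mathbf 1\rangle,
$$
and $\langle\gamma(\hat x),a\mathbf 1\rangle\le\Phi(\mu+a\mathbf 1)-\Phi(\mu)$. Jensen's inequality gives $\mathbb E\Phi(\mu)\ge\Phi(\nu)$.

Let $x''$ be optimal at $\nu+a\mathbf 1$. Thinning as in Step 3, now without conditioning, and Lemma 2(a) give
$$
\mathbb E\Phi(\mu+a\mathbf 1)-\Phi(\nu+a\mathbf 1)=\mathbb ER_{x''}(N+2a\mathbf 1)\le C\,\mathbb ER_{x''}(2N''+2a\mathbf 1)\le CG.
$$
Therefore
$$
\mathbb ER_{\hat x}(\lambda)\le\mathbb ER_{\hat x}(\nu)+CG+\big[\Phi(\lambda)-2\Phi(\lambda+\alpha P^0)+\Phi(\lambda+2\alpha P^0)\big].
$$

To bound the bracket, apply Lemma 2(a) to the list $\delta_1,\dots,\delta_k,P^0$. Take the first $k$ coordinates equal to $\lambda$ and the last equal to $2\alpha\,\mathrm{Bin}(1,\frac12)$, which is $2\alpha$-tame. This shows that the bracket is at most $C\alpha G$. Adding (27) and dividing by $s$ completes the proof. ∎

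## EC.6. Proof of the lower bounds in Theorem 2

Let $K=\mathrm{CR}(\rho)<\infty$. Since $T=1$, Lemma 1 reduces $\rho$ to the plug-in rule for the mean $\hat P$ of $\Pi_D$. For DaBNO itself, $\hat P=(N+\alpha P^0)/(s+\alpha)$.

**Too much weight on absent inputs.** Fix $B\subset\Omega$, and let
$$
h(x,u)=x-\mathbf 1\{u\in B\}\log x,\qquad x\in[1/(s+1),1].
$$
With $p=P(B)$, the regret is at most $x-p+p\log(p/x)$. Consider the rule $x=(1+\sum_{u\in B}N_u)/(s+1)$. It satisfies $\mathbb E[p/x]\le1$ and $\mathbb Ex-p\le1/(s+1)$. By Jensen's inequality, $r_s(h)\le1/(s+1)$.

When $p=0$, the plug-in rule has regret at least $\hat P(B)-1/(s+1)$. Hence
$$
\mathbb E_P\hat P(B)\le(K+1)/s\quad\text{whenever }P(B)=0. \tag{28}
$$
For DaBNO, take $P=\delta_k$ and $B=\Omega\setminus\{k\}$. This gives $K+1\ge\alpha/4$. For $k=2$, the remaining claims follow from $K\ge1$, so assume $k\ge3$.

**Too little weight on unobserved inputs.** Put
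$$
m=\max\{1,\lfloor\tfrac12\sqrt{\min\{k,s\}}\rfloor\},\qquad\beta=\tfrac12\log(2m)\asymp\ell .
$$
Draw a uniform $m$-subset $A$ of $\{1,\dots,k-1\}$, and let $B$ be its complement in that set. Then $|B|\ge k/3$. Let $P^A$ give mass $\beta/s\le1/2$ to each element of $A$ and the remaining mass to $k$.

Each element of $A$ is unobserved with probability at least $e^{-2\beta}=1/(2m)$. Let $E$ be the event that some element of $A$ is unobserved. Multinomial counts are negatively associated (Joag-Dev and Proschan 1983), so
$$
\mathbb P(E)\ge1-\Big(1-\frac1{2m}\Big)^m>\frac13 .
$$

On $E$, choose $V$ uniformly among the unobserved elements of $A$. The event $E$ is determined by the data. Given the data, $V$ is uniform on the unobserved part of $\{1,\dots,k-1\}$, and $B$ is a uniform subset of that part of fixed size. Consequently, for any $b>0$ with $b\ge\mathbb E\hat P(B)$,
$$
\mathbb E[\hat P_V;E]\le b/|B|.
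$$
Put $\tau=6b/|B|$. By Markov's inequality, there is a set $A$ such that $\min_{v\in A}\hat P_v<\tau$ with probability at least $1/6$ under $P^A$.

For this $A$, consider the problem with a safe decision of cost $\tau$ and, for each $v\in A$, a decision of cost $\mathbf 1\{u=v\}$. With probability at least $1/6$, the plug-in rule chooses one of the latter, whose true cost is $\beta/s$. By (3), $(K+1)\tau\ge\beta/(6s)$. That is,
$$
(K+1)\,b\ge c\,k\ell/s .
$$

Taking $b=1$ gives $K+1\ge ck\ell/s$. Taking $b=(K+1)/s$, as (28) permits, gives $(K+1)^2\ge ck\ell$. Since $K\ge1$, this proves (ii).

For DaBNO we may take $b=\alpha/s$, which gives $K+1\ge ck\ell/\alpha$. Together with $K+1\ge\alpha/4$, this proves the lower bound in (i). ∎
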